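# How the discrete Hessian can mislead on every Galerkin discretization of an infinite-dimensional optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a good choice of Galerkin spaces can make the discrete second-order conditions reliable for unconstrained minimization in a separable Hilbert space. We construct a Tikhonov functional that is a polynomial of degree four and has exactly one stationary point. Along every sequence of finite-dimensional subspaces that becomes dense, it has more and more spurious local minimizers. They are bounded, stay away from the solution, and have uniformly coercive Hessians. For polynomials of degree at most three, some choice of subspaces always excludes such points. We also prove a positive result for smooth functionals: on suitable subspaces, which depend on the functional and on prescribed bounds, discrete coercivity and a small exact residual imply coercivity. The counterexample is artificial and relies on a lack of compactness.

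**Mathematics Subject Classification (2020).** Primary 49K27; Secondary 49M25, 65J15, 90C48.

**Keywords.** sufficient optimality conditions, discrete Hessian, Galerkin method, spurious minimizers.

## 1. Introduction

Throughout, $U$ is a real, separable, infinite-dimensional Hilbert space. The function $f:U\to\mathbb R$ is twice differentiable, and $f''$ is Lipschitz continuous on bounded sets. We study the problem
$$\min_{u\in U}f(u).\tag{1.1}$$
We identify $f'(u)$ with the gradient. For a closed subspace $V\ne\{0\}$, let $\Pi_V$ be the orthogonal projection onto $V$, and put
$$\lambda_V(u)=\inf\{f''(u)[v,v]:\ v\in V,\ \|v\|=1\}.$$
The second-order sufficient condition at $\bar u$ is
$$f'(\bar u)=0,\qquad \lambda_U(\bar u)>0.\tag{1.2}$$

In computations, $f$ is restricted to subspaces. A *discretization* is a sequence of finite-dimensional subspaces $U_h$, indexed by numbers $h\to0$, such that $\operatorname{dist}(u,U_h)\to0$ for all $u\in U$. The spaces need not be nested, and they may be chosen with full knowledge of $f$. Given $\alpha,R>0$, we call $u$ an *$(\alpha,R)$-solution on $V$* if
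$$u\in V,\qquad \|u\|\le R,\qquad f'(u)\perp V,\qquad \lambda_V(u)\ge\alpha.\tag{1.3}$$
A mesh-independent positive lower bound for the discrete Hessian is often taken as evidence for (1.2), see for instance Mittelmann [7].

Rösch and Wachsmuth [9, 10] developed rigorous tests for (1.2). The test in [10] uses the residual $\|f'(u_h)\|$ and the coercivity constant $\lambda_U(u_h)$, both of which refer to the whole space. In [10, Section 3] they show that the polynomial $\frac12\|u-u_1\|^2\|u-u_2\|^2$ on $L^2(0,1)$ can have a saddle point whose Hessian is positive definite on piecewise constant functions. This happens only above a critical mesh size, which may be very small. Later, Akindeinde and Wachsmuth [1] gave conditions under which discrete coercivity carries over to problems with finitely many controls. Zheng and Mei [12] proposed a test for Bolza problems that combines the discrete Hessian with residuals.

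The example in [10] leaves open whether (1.3) can always be made reliable by choosing and refining the spaces well. We show that it cannot, even for polynomials of the same degree.

- There is one quartic polynomial with a unique stationary point $\bar u$, and there are constants $\alpha,R$, such that *every* discretization has $(\alpha,R)$-solutions at distance at least $1/2$ from $\bar u$ for all small $h$. Their number tends to infinity (Theorem 3.4).
- No polynomial of degree at most three has spurious $(\alpha,R)$-solutions on arbitrarily fine spaces of every discretization (Theorem 4.1).
- The exact residuals of the spurious solutions in our example do not tend to zero, and this is unavoidable. For each $f$, $\alpha$ and $R$ there is a discretization on which every $(\alpha,R)$-solution with small exact residual is close to a point satisfying (1.2) (Theorem 4.2).

Spurious Galerkin solutions are familiar from spectral pollution [3, 4], where bad subspaces are exhibited for a given operator. Arendt, Chalendar and Eymard [2] characterize the linear problems for which all Galerkin approximations converge. To our knowledge, no functional was known that has uniformly nondegenerate spurious minimizers for all choices of subspaces.

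Our example needs a lack of compactness, see Proposition 2.2. We make no such claim for the usual elliptic tracking problems with $L^2$-controls on bounded domains.

Section 2 collects preliminary facts. The example is constructed in Section 3, and Section 4 contains the two complementary results. In Section 5 the example is placed in the class of control problems studied in [10].

## 2. Discrete solutions and critical mesh sizes

We will use a simple form of the Kantorovich-type result [10, Theorem 2.5].

**Lemma 2.1.** *Let $V$ be a closed subspace and $u\in V$. Suppose that*
$$\|\Pi_Vf'(u)\|\le\epsilon,\qquad \lambda_V(u)\ge\alpha>0,\qquad 4M\epsilon\le\alpha^2,$$
*where $M$ is a Lipschitz constant of $f''$ on the closed ball $B$ of radius $2\epsilon/\alpha$ about $u$. Then $f$ has a unique minimizer $v$ on $V\cap B$. It satisfies $f'(v)\perp V$ and $\|f''(v)-f''(u)\|\le\alpha/2$.*

*Proof.* We may assume $r:=2\epsilon/\alpha>0$. Since $Mr\le\alpha/2$, the function $f$ is strongly convex on $V\cap B$. For $w\in V$ with $\|w-u\|=r$ we have
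$$f'(w)(w-u)\ge-\epsilon r+\alpha r^2-\tfrac M2r^3>0.$$
Hence the minimizer lies in the interior of $B$. □

The next fact is a standard compactness argument from the theory of A-proper maps, cf. [8].

**Proposition 2.2.** *Let $f'(u)=c(u)u+K(u)$, where $c(u)\ge c_0>0$ and $K$ maps bounded sets to relatively compact sets. Then, for every discretization, each sequence of $(\alpha,R)$-solutions $u_h$ has a subsequence converging to a point that satisfies (1.2).*

*Proof.* We have $u_h=-\Pi_{U_h}K(u_h)/c(u_h)$, so a subsequence converges. Now test (1.3) with $\Pi_{U_h}v$, $v\in U$, and pass to the limit. □

The polynomial of [10] has this form, which explains why it has a critical mesh size. Without this structure, a *prescribed* discretization is easily misled on all levels.

**Example 2.3.** Let $U_{h_0}\subset U_{h_1}\subset\dots$ be a discretization whose dimensions increase by at least two in each step. For $k\ge1$ choose orthonormal vectors $e_k,g_k\in U_{h_k}\cap U_{h_{k-1}}^\perp$, and set
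$$f(u)=\|u\|^4+\|u\|^2-2\sum_k(u,e_k)^3-4\sum_k(u,e_k)(u,g_{k+1})^2.$$
Then $f'(e_k)=0$ and
$$f''(e_k)[v,v]=6\|v\|^2-4(v,e_k)^2-8(v,g_{k+1})^2.$$
Thus $\lambda_{U_{h_k}}(e_k)=2$, whereas $\lambda_U(e_k)=-2$. In particular, no local minimizer of (1.1) lies within a fixed distance of $e_k$.

These false minimizers are exposed as soon as $g_{k+1}$ is added to $U_{h_k}$. Our task is to find a functional for which no such repair exists.

## 3. A fourth-order polynomial that misleads every discretization

The idea is as follows. Consider a curve of unit vectors that tends weakly to zero. A fine subspace approximates the beginning of the curve well, but no finite-dimensional subspace approximates its tail. Hence some point of the curve has a prescribed small distance from the subspace.

We place wells along the curve. In the well at that point, the discrete minimum has an energy that no exact stationary point has. Finitely many additional variables detect this energy. They hold the discrete point in place and remove all exact stationary points but one. Finally, we reduce the degree to four.

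### Wells along a curve

Let $H=\ell^2(\mathbb N\times\mathbb Z)$, with unit vectors $\delta_{ij}$. For $t=(p_0,p_1,q_0,q_1)\in\mathbb R^4$, extend $p_j$ and $q_j$ with period two to $j\in\mathbb Z$. Define
$$N(t,x)=\sum_{i,j}\Big[x_{ij}^2(x_{ij}-p_j-q_j)^2+(q_{j+1}x_{ij}-p_jx_{i,j+1})^2\Big].$$
This is a continuous, non-negative polynomial on $\mathbb R^4\times H$, homogeneous of degree four. Let $\nu=1/m$ with a large integer $m$, and put $G(t,x)=N(t,x)+\nu\|x\|^2$. The energy to be detected is
$$E(t,x):=t\cdot\nabla_tG+(x,\nabla_xG)=4N(t,x)+2\nu\|x\|^2.\tag{3.1}$$

For $s\in\mathbb R$ let $k=\lfloor s\rfloor$, $a=\cos\frac\pi2(s-k)$ and $b=\sin\frac\pi2(s-k)$. Set
$$\gamma_i(s)=a\,\delta_{ik}+b\,\delta_{i,k+1},$$
and define $t(s)$ by $p_k=a$, $q_{k+1}=b$, $p_{k+1}=q_k=0$. Each $\gamma_i$ is a curve of unit vectors with Lipschitz constant $\pi/2$, and $\gamma_i(s)\rightharpoonup0$ as $s\to\infty$. The map $t(\cdot)$ has period two. The set $T=\{t(s):s\in\nu\mathbb Z\}$ consists of $2m$ unit vectors with mutual distances at least $\nu$.

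For $t=t(s)$ the sum decouples into pairs:
$$N(t(s),x)=\sum_{i,l}\varphi(x_{i,k+2l},x_{i,k+2l+1}),$$
$$\varphi(v_1,v_2)=v_1^2(v_1-a)^2+v_2^2(v_2-b)^2+(bv_1-av_2)^2.$$
The zeros of $\varphi$ are $(0,0)$ and $(a,b)$. At both, the Hessian has the eigenvalues $2(1\pm ab)\in[1,3]$. By compactness and the growth of $\varphi$ at infinity, $\varphi$ is at least an absolute constant $c>0$ times the squared distance to its zeros.

Consequently, for each $x\in H$ there is a finite, possibly empty, sum $x^*$ of distinct vectors from the orthonormal family $\{\gamma_i(s+2l)\}_{i,l}$ with
$$c\|x-x^*\|^2\le N(t(s),x).\tag{3.2}$$

Until $m$ is fixed, all constants in the $O$-notation are absolute. Let $x^*\in\{0,\gamma_i(s)\}$, $|t-t(s)|\le\nu^2$ and $d:=\|x-x^*\|=O(\sqrt\nu)$. Taylor expansion gives
$$\begin{gathered}\tfrac12d^2-O(\nu^{3/2})\le N(t,x)\le\tfrac32d^2+O(\nu^{3/2}),\qquad \|x\|^2=\|x^*\|^2+O(\sqrt\nu),\\ \|\nabla_xG(t,x)\|\ge d-O(\nu),\qquad \nabla_x^2G(t,x)\ge1-O(\sqrt\nu).\end{gathered}\tag{3.3}$$

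Choose $w\in C^\infty(\mathbb R^4)$ with $w(t)=|t|^2$ for $|t|\ge2$ and
$$w(t)=\nu^{-4}|t-\tau|^2\quad\text{for }|t-\tau|\le\nu^2,\ \tau\in T.$$

**Lemma 3.1.** *The following holds for all sufficiently large $m$.*

*(a) If $\operatorname{dist}(t,T)\le\nu^2$ and $2.1\nu\le E(t,x)\le3.9\nu$, then $\|\nabla_xG(t,x)\|\ge\nu$.*

*(b) Let $V\subset H$ be a finite-dimensional subspace with $\operatorname{dist}(\gamma_i(0),V)<\sqrt\nu/2$. Then the restriction of $w+G$ to $\mathbb R^4\times V$ has a stationary point $(t,x)$ such that, for some $s$,*
$$\operatorname{dist}(t,T)\le\nu^2/2,\qquad \|x-\gamma_i(s)\|\le\sqrt\nu,\qquad 2.4\nu\le-t\cdot\nabla w(t)\le3.6\nu.$$
*At this point $(w+G)''\ge1/2$ on all of $\mathbb R^4\times H$.*

*Proof.* (a) Choose $s\in\nu\mathbb Z$ with $|t-t(s)|\le\nu^2$. By (3.1) we have $\|x\|^2\le1.95$ and $N(t(s),x)\le\nu+O(\nu^2)$. The point $x^*$ from (3.2) therefore satisfies $d=\|x-x^*\|=O(\sqrt\nu)$. Since $\|x^*\|^2$ is an integer, it equals $0$ or $1$. After shifting $s$ by an even integer, (3.3) applies and yields
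$$2.1\nu\le E(t,x)\le6d^2+2\nu+O(\nu^{3/2}).$$
Hence $d\ge\sqrt\nu/10$, and $\|\nabla_xG\|\ge\sqrt\nu/10-O(\nu)\ge\nu$.

(b) Since $V$ is finite-dimensional, $\operatorname{dist}(\gamma_i(s),V)\to1$ as $s\to\infty$. Let $s$ be the first positive multiple of $\nu$ at which this distance is at least $\sqrt\nu/2$. There it equals $\sqrt\nu/2+O(\nu)$. Let $(t,x)$ minimize $w+G$ over the compact set
$$|t-t(s)|\le\nu^2,\qquad x\in V,\qquad \|x-\gamma_i(s)\|\le\sqrt\nu.$$
Comparison with $(t(s),\Pi_V\gamma_i(s))$ and (3.3) give
$$w(t)+N(t,x)\le\tfrac38\nu+O(\nu^{3/2}).$$
It follows that $|t-t(s)|\le\nu^{5/2}$ and $d^2:=\|x-\gamma_i(s)\|^2\le\frac34\nu+O(\nu^{3/2})$. Neither inequality constraint is active, so $(t,x)$ is stationary on $\mathbb R^4\times V$.

On the other hand, $d\ge\sqrt\nu/2$ implies $N(t,x)\ge\frac18\nu-O(\nu^{3/2})$. Therefore
$$2.5\nu-O(\nu^{3/2})\le E(t,x)\le3.5\nu+O(\nu^{3/2}).$$
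By stationarity, $(x,\nabla_xG)=0$ and $\nabla_tG=-\nabla w$. Thus $E(t,x)=-t\cdot\nabla w(t)$.

Finally, the second derivative of $w+G$ in a direction $(\tau,v)\in\mathbb R^4\times H$ is at least
$$(2\nu^{-4}-O(1))|\tau|^2-O(1)|\tau|\|v\|+(1-O(\sqrt\nu))\|v\|^2\ge\tfrac12(|\tau|^2+\|v\|^2).\qquad\square$$

From now on we fix such an $m$ with $\sqrt\nu\le1/16$.

### Removing the exact stationary points

The compact set
$$D_0=\{t:\ \operatorname{dist}(t,T)\le\nu^2/2,\ \ 2.4\nu\le-t\cdot\nabla w(t)\le3.6\nu\}$$
is contained in the open set
$$D=\{t:\ \operatorname{dist}(t,T)<\nu^2,\ \ 2.2\nu<-t\cdot\nabla w(t)<3.8\nu\}.$$
Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near $D_0$. Choose $\eta>0$ such that $2\eta|t\cdot\nabla\chi(t)|\le0.1\nu$ for all $t$. Let $\beta$ be smooth and non-decreasing, with $\beta(y)=0$ for $y\le1$ and $\beta(y)=1$ for $y\ge2$.

For $\xi=(t,y)\in\mathbb R^5$ define
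$$W(\xi)=(1-\beta(y))|\xi|^2+\beta(y)W_+(\xi),$$
$$W_+(\xi)=A_0+w(t)+\eta\Big[\tfrac13(y-5)^3+(1-2\chi(t))(y-5)\Big].$$
The bracket is the normal form of a fold. Since $w-|t|^2$ is bounded, we can choose $A_0$ so that $W_+(\xi)\ge|\xi|^2$ for $1\le y\le2$.

Then $\partial_yW=2y$ for $y\le1$, and $\partial_yW>0$ for $1<y<4$. For $y\ge4$ we have $\partial_yW=\eta[(y-5)^2+1-2\chi(t)]$, which can vanish only if $t\in D$ and $|y-5|\le1$. By the choice of $\eta$, the equation $\partial_yW(\xi)=0$ therefore implies
$$y=0,\qquad\text{or}\qquad t\in D\ \text{ and }\ 2.1\nu<-t\cdot\nabla_tW(\xi)<3.9\nu.\tag{3.4}$$

Moreover, $t\cdot\nabla_tW\ge2|t|^2-C(1+|y|)$ and $y\,\partial_yW\ge2y^2-C$ for some $C$. Hence there is $R_0\ge9$ with
$$\xi\cdot\nabla W(\xi)\ge3\qquad\text{for }|\xi|\ge R_0.\tag{3.5}$$
We put $F(\xi,x)=W(\xi)+G(t,x)$ and $\alpha_0=\min\{1/2,2\eta\}$.

**Lemma 3.2.** *(a) There are $\rho\in(0,1/8)$ and $\kappa_0>0$ such that $F''\ge\nu$ on the ball $\|(\xi,x)\|\le\rho$, and this ball contains every point with $|\xi|\le R_0$ and $\|F'(\xi,x)\|\le\kappa_0$.*

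*(b) If $(t,x)$ is as in Lemma 3.1(b), then $(t,6,x)$ is stationary for $F$ on $\mathbb R^5\times V$. At this point $F''\ge\alpha_0$ on $\mathbb R^5\times H$.*

*Proof.* (a) Since $F''(0)\ge2\nu$, a radius $\rho$ with the first property exists. It remains to show that $\xi_k\to\xi=(t,y)$ and $F'(\xi_k,x_k)\to0$ imply $\xi=0$ and $x_k\to0$. By (3.1),
$$t_k\cdot\nabla_tW(\xi_k)+E(t_k,x_k)=o(1)(1+\|x_k\|).$$
As $E\ge2\nu\|x\|^2$, the sequence $(x_k)$ is bounded. Consequently
$$E(t,x_k)\to-t\cdot\nabla_tW(\xi),\qquad \nabla_xG(t,x_k)\to0,\qquad \partial_yW(\xi)=0.$$
The second alternative in (3.4) contradicts Lemma 3.1(a). Thus $y=0$ and $E(t,x_k)\to-2|t|^2$. This forces $t=0$ and $x_k\to0$.

(b) We have $t\in D_0$. Near the point in question, $F$ therefore equals $A_0+w+G+\eta[\frac13(y-5)^3-(y-5)]$, and the claim follows. □

### Reduction to degree four

Only $W$ fails to be a polynomial. We approximate it by one and introduce its monomials as new variables. This device is standard in polynomial optimization, see e.g. [11]. Here we must also make sure that it creates no stationary points far away.

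**Lemma 3.3.** *For every $\kappa\in(0,1/R_0]$ there are $n\in\mathbb N$, $\theta>0$, a linear form $\ell$ and a quadratic polynomial map $r:\mathbb R^{5+n}\to\mathbb R^n$ with $r(0)=0$ such that*
$$P(X)=\theta|X|^2+\ell(X)+|r(X)|^2,\qquad X=(\xi,z)\in\mathbb R^5\times\mathbb R^n,$$
*has the following properties.*

*(a) The map $\Psi(X)=(\xi,r(X))$ is a diffeomorphism of $\mathbb R^{5+n}$. In the coordinates $(\xi,r)$, the derivatives of orders one to three of $P-W(\xi)-|r|^2$ have norm at most $\kappa$ on $\mathcal B=\{|\xi|\le R_0,\ |r|\le1\}$.*

*(b) For some positive diagonal matrix $\Lambda$ and some $C_0$,*
$$\xi\cdot\nabla_\xi P+\Lambda z\cdot\nabla_zP\ge\theta|X|^2-C_0.$$

*(c) If $\nabla_zP(X)=0$ and $\xi\cdot\nabla_\xi P(X)\le0$, then $\Psi(X)$ lies in the interior of $\mathcal B$.*

*Proof.* Take a polynomial $W_0$ such that the derivatives of $W_0-W$ up to order three are bounded by $\kappa/4$ on $|\xi|\le3R_0$. Put $W_1=W_0+(|\xi|/(2R_0))^{2k}$. For large $k$, the derivatives of $W_1-W$ up to order three are bounded by $\kappa/2$ on $|\xi|\le R_0$. Moreover, $\xi\cdot\nabla W_1\ge2$ for $|\xi|\ge R_0$. For $|\xi|\le3R_0$ this follows from (3.5), and for $|\xi|\ge3R_0$ the added term dominates.

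Write $W_1=W_1(0)+\sum_\mu c_\mu\xi^\mu$, where $\mu$ runs over all multi-indices with $1\le|\mu|\le\deg W_1$. Introduce one variable $X_\mu$ for each of them. Those with $|\mu|=1$ are the components of $\xi$, and the others form $z$. For $|\mu|\ge2$ fix a splitting $\mu=\mu'+\mu''$ into non-zero multi-indices, and set
$$\sigma_\mu=X_\mu-X_{\mu'}X_{\mu''}.$$
The map $X\mapsto(\xi,\sigma)$ is triangular and has a polynomial inverse. We have $\sigma=0$ exactly if $X_\mu=\xi^\mu$ for all $\mu$.

Let $\ell(X)=\sum c_\mu X_\mu$, and write $\theta|X|^2+\ell(X)=Q(\xi,\sigma)$. Then
$$Q(\xi,0)=W_1(\xi)-W_1(0)+\theta\sum_\mu\xi^{2\mu}.$$
Hence $\xi\cdot\nabla_\xi Q(\xi,0)\ge2$ for $|\xi|\ge R_0$. Fix $\theta$ so small that the derivatives of orders one to three of $Q(\cdot,0)-W$ are bounded by $3\kappa/4$ on $|\xi|\le R_0$. Finally, put $r=K\sigma$. Since $P=Q(\xi,r/K)+|r|^2$, property (a) holds for large $K$.

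If $X_\mu$ is given the weight $|\mu|$, then $\sigma_\mu$ is homogeneous of weight $|\mu|$. Therefore
$$\sum_\mu|\mu|X_\mu\frac{\partial P}{\partial X_\mu}=2\theta\sum|\mu|X_\mu^2+\sum|\mu|c_\mu X_\mu+2K^2\sum|\mu|\sigma_\mu^2\ge\theta|X|^2-C_0,$$
with $C_0$ independent of $K$. This is (b).

A point $X$ as in (c) thus lies in a compact set that does not depend on $K$. From $\nabla_zP(X)=0$ we obtain $\nabla_\sigma Q+2K^2\sigma=0$ and $\nabla_\xi P(X)=\nabla_\xi Q(\xi,\sigma)$. Hence $\sigma=O(K^{-2})$, $r=O(K^{-1})$ and $\xi\cdot\nabla_\xi Q(\xi,0)\le O(K^{-2})$. For large $K$ this gives $|r|<1$ and $|\xi|<R_0$. □

We can now prove the main result.

**Theorem 3.4.** *There are a Hilbert space $Z$, an element $z_d\in Z$, and a continuous, sequentially weakly continuous polynomial map $S:U\to Z$ of degree two with $S(0)=0$, such that*
$$f(u)=\|S(u)-z_d\|_Z^2+\|u\|^2$$
*has the following properties with suitable constants $\alpha,R,C>0$.*

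*(a) The functional $f$ has exactly one stationary point $\bar u$. It is the global minimizer and satisfies (1.2). Moreover, $\|u-\bar u\|\le C\|f'(u)\|$ for all $u\in U$.*

*(b) Let $(U_h)$ be any discretization and $k\in\mathbb N$. For all sufficiently small $h$ there are $k$ different $(\alpha,R)$-solutions on $U_h$ whose distances from each other and from $\bar u$ are at least $1/2$. Each of them even satisfies $\lambda_U(u_h)\ge\alpha$.*

*Proof. Step 1: the functional.* Let $M-1$ be a Lipschitz constant of $F''$ on the ball of radius $8$ about zero. Apply Lemma 3.3 with
$$\kappa=\min\Big\{\frac1{R_0},\ \frac\nu2,\ \frac{\kappa_0}2,\ \frac{\alpha_0}{64},\ \frac{\alpha_0^2}{16M}\Big\},$$
and set
$$f_0(u)=P(X)+G(t,x),\qquad u=(X,x)\in\mathbb R^{5+n}\times H.$$
Completing a square gives, for some $X_0$,
$$f_0(u)=\nu\Big(\frac\theta{2\nu}|X|^2+\|x\|^2\Big)+\frac\theta2|X-X_0|^2+|r(X)|^2+N(t,x)+\text{const}.$$
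We take the expression in parentheses as the squared norm and identify the resulting Hilbert space with $U$. Then $f=(f_0-\text{const})/\nu$ has the asserted form with $Z=\mathbb R^{5+n}\times\mathbb R^n\times H\times H$. Each component of $S$ is a polynomial in finitely many coordinates, and $S$ is bounded on bounded sets. Hence $S$ is sequentially weakly continuous, and $f$ has a global minimizer $\bar u$.

It suffices to prove the remaining claims for $f_0$ and the standard product norm, provided that the distances in (b) are measured in the $x$-component. Let $\tilde f$ denote $f_0$ in the coordinates $\zeta=(\xi,r,x)$. This change of coordinates is bi-Lipschitz on bounded sets. On $\mathcal B\times H$, the derivatives of orders one to three of $\tilde f-F-|r|^2$ are bounded by $\kappa$.

*Step 2: proof of (a).* By (3.1) and Lemma 3.3(b),
$$f_0'(u)(\xi,\Lambda z,x)\ge\theta|X|^2+2\nu\|x\|^2-C_0.\tag{3.6}$$
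Hence $\|u\|\le C_1(1+\|f_0'(u)\|)$ for all $u$.

Let $f_0'(u_k)\to0$. Then $(u_k)$ is bounded, and
$$\nabla_zP(X_k)\to0,\qquad \xi_k\cdot\nabla_\xi P(X_k)+E(t_k,x_k)\to0.$$
As $E\ge0$, Lemma 3.3(c) applies to every accumulation point of $(X_k)$. Thus $\Psi(X_k)\in\mathcal B$ for large $k$. Since $\tilde f'(\zeta_k)\to0$, we obtain $\|F'(\xi_k,x_k)\|\le\kappa+o(1)\le\kappa_0$. By Lemma 3.2(a), $\zeta_k$ eventually lies in the convex set
$$\mathcal C=\{\|(\xi,x)\|\le\rho,\ |r|\le1\}.$$
We conclude that there is $c_1>0$ such that $\|f_0'(u)\|\le c_1$ implies $\zeta\in\mathcal C$.

In particular, the point $\bar\zeta$ corresponding to $\bar u$ lies in $\mathcal C$. On $\mathcal C$ we have $\tilde f''\ge\nu/2$. So $\bar u$ satisfies (1.2), and $\frac\nu2\|\zeta-\bar\zeta\|\le\|\tilde f'(\zeta)\|$ on $\mathcal C$. This proves the error bound when $\|f_0'(u)\|\le c_1$. For all other $u$ it follows from $\|u\|\le C_1(1+\|f_0'(u)\|)$. The error bound excludes further stationary points.

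*Step 3: proof of (b) for product spaces.* Let $V\subset H$ be finite-dimensional with $\operatorname{dist}(\gamma_i(0),V)<\sqrt\nu/2$. Take $(t,x)$ from Lemma 3.1(b), and consider the point $\zeta$ with $\xi=(t,6)$, $r=0$ and this $x$. By Lemma 3.2(b), the derivative of $\tilde f$ along $\mathbb R^{5+n}\times V$ has norm at most $\kappa$ at $\zeta$, and $\tilde f''(\zeta)\ge\alpha_0/2$ on the whole space.

By the choice of $\kappa$, Lemma 2.1 applies on the ball of radius $4\kappa/\alpha_0\le1/16$. It gives a stationary point of $\tilde f$ on $\mathbb R^{5+n}\times V$ at which $\tilde f''\ge\alpha_0/4$ on the whole space.

The change of coordinates acts only on the first factor, and the derivative of $\tilde f$ along that factor vanishes at this point. Hence the Hessians of $\tilde f$ and $f_0$ are congruent there. We obtain a stationary point $u=(X,x)$ of $f_0$ on $\mathbb R^{5+n}\times V$ with
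$$\|u\|\le R_1,\qquad f_0''(u)\ge\alpha_1\ \text{on }U,\qquad \|x-\gamma_i(s)\|\le\tfrac18\ \text{for some }s.\tag{3.7}$$
The constants $\alpha_1,R_1>0$ do not depend on $V$ or $i$.

*Step 4: proof of (b) for arbitrary spaces.* Let $\Pi_0$ be the projection onto $\mathbb R^{5+n}\times\{0\}$, and put
$$T_h=I-(I-\Pi_{U_h})\Pi_0.$$
Since $\Pi_0$ has finite rank, $\|T_h-I\|\to0$. Moreover, $T_h$ maps $\mathbb R^{5+n}\times\{0\}$ into $U_h$. For small $h$ we therefore have
$$T_h^{-1}U_h=\mathbb R^{5+n}\times V_h,$$
and the spaces $V_h$ form a discretization of $H$.

Hence Step 3 applies to $V_h$ and $i=1,\dots,k$ once $h$ is small. Denote the resulting points by $u_h^i$. They are bounded, so the points $T_hu_h^i\in U_h$ satisfy
$$\|\Pi_{U_h}f_0'(T_hu_h^i)\|=o(1),\qquad f_0''(T_hu_h^i)\ge\alpha_1-o(1).$$
Lemma 2.1 yields stationary points of $f_0$ on $U_h$ at distance $o(1)$ from $u_h^i$. At these points $f_0''\ge\alpha_1-o(1)$ on $U$.

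By (3.7), their $x$-components lie within $\frac18+o(1)$ of $k$ orthonormal vectors. The $x$-component of $\bar u$ has norm at most $\rho<\frac18$. All distances in question are thus at least $\frac34-o(1)$. □

The true solution is approximated as well, as Lemma 2.1 applied at $\Pi_{U_h}\bar u$ shows. But the conditions (1.3) do not single out its approximations, even if the exact Hessian is known. The exact residual does single them out: by (a), it is at least $1/(2C)$ at the spurious points. The test of [10] rejects these points on every mesh.

## 4. On the degree and on the residual

We first show that the degree in Theorem 3.4 cannot be lowered. No compactness is assumed.

**Theorem 4.1.** *Let $f$ be a continuous polynomial of degree at most three. Then there is a nested discretization such that, for all $\alpha,R>0$ and all sufficiently small $h$, every $(\alpha,R)$-solution on $U_h$ satisfies (1.2).*

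*Proof.* A cubic polynomial on a line has at most one strict local minimizer. Hence the restriction of $f$ to a subspace $V$ has at most one stationary point with $\lambda_V>0$. If some $\bar u$ satisfies (1.2), then any nested discretization with $\bar u\in U_h$ will do.

Assume that no point satisfies (1.2). We claim that, given $\alpha,R$, every finite-dimensional subspace $V_0\ne\{0\}$ is contained in a finite-dimensional subspace without $(\alpha,R)$-solutions. This suffices: with an orthonormal basis $(e_k)$, we can then choose $U_{1/k}\supset U_{1/(k-1)}+\mathbb Re_k$ without $(1/k,k)$-solutions.

Suppose instead that every finite-dimensional $V\supset V_0$ has an $(\alpha,R)$-solution $u_V$. By uniqueness,
$$\text{every stationary point of }f|_V\text{ with }\lambda_V>0\text{ equals }u_V.\tag{4.1}$$
Let $M>0$ be a Lipschitz constant of $f''$, and let $L\ge\alpha$ bound $\|f''\|$ on the ball $\|u\|\le R+1$.

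*Step 1: for each such $V$ there is a unit vector $w\perp V$ with $u_{V+\mathbb Rw}=u_V$.* Take orthonormal $w_1,w_2\perp V$, and put
$$w(\phi)=\cos\phi\,w_1+\sin\phi\,w_2,\qquad u(\phi)=u_{V+\mathbb Rw(\phi)}.$$
The points $u(\phi)$ lie in a compact set, and (1.3) is preserved under limits. By uniqueness, $u(\cdot)$ is continuous. As $u(\pi)=u(0)$ and $w(\pi)=-w(0)$, the inner product $(u(\phi),w(\phi))$ vanishes for some $\phi$. Then $u(\phi)\in V$, and (4.1) gives $u(\phi)=u_V$.

*Step 2: $\inf_V\|f'(u_V)\|=0$.* Suppose that the infimum is $g>0$. Fix
$$0<\epsilon\le\min\Big\{\frac{\alpha g}{8L},\ \frac{\alpha^2}{16M},\ \frac\alpha4\Big\}.$$
Given $V$, take $w$ from Step 1. The unit vector $e=f'(u_V)/\|f'(u_V)\|$ is orthogonal to $V+\mathbb Rw$. Put $w'=\cos\phi\,w+\sin\phi\,e$, where $\phi\in(0,\pi/2)$ and $\sin\phi=\epsilon/\|f'(u_V)\|$. On $V'=V+\mathbb Rw'$ we have
$$\Pi_{V'}f'(u_V)=\epsilon w',\qquad \lambda_{V'}(u_V)\ge\alpha-2L\|w'-w\|\ge\alpha-4L\epsilon/g\ge\alpha/2.$$
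By Lemma 2.1 and (4.1), $u_{V'}$ minimizes $f$ on the ball of radius $4\epsilon/\alpha$ about $u_V$ in $V'$. Comparison with $u_V-(\epsilon/L)w'$ gives
$$f(u_{V'})\le f(u_V)-\frac{\epsilon^2}{2L}.$$
This step can be repeated indefinitely, although $f$ is bounded on $\|u\|\le R$. This is a contradiction.

*Step 3.* Choose $V$ with $\|f'(u_V)\|\le\alpha^2/(16M)$. If $\lambda_U(u_V)\ge\alpha/2$, then Lemma 2.1 produces a point satisfying (1.2), which we have excluded. Hence $\lambda_{V+\mathbb Rw}(u_V)<\alpha/2$ for some unit vector $w\perp V$. By Step 1, the same quantity is at least $\alpha$ for another such vector.

The unit sphere of $V^\perp$ is connected, so there is $V'=V+\mathbb Rw'$ with $\lambda_{V'}(u_V)=\alpha/2$. Lemma 2.1 now gives a stationary point $v$ of $f|_{V'}$ with $\alpha/4\le\lambda_{V'}(v)\le3\alpha/4$. This contradicts (4.1). □

The false minimizers in [10, Section 3] and in Example 2.3 have zero residual. One may ask for a single functional that has such points, with fixed $\alpha$ and $R$, on every discretization. We now show that none exists. We use the following theorem of Milman [5], see also [6, Section 2].

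*For all $k\in\mathbb N$ and $\delta>0$ there is $n_0$ such that every $1$-Lipschitz function on the unit sphere of a Euclidean space of dimension at least $n_0$ has oscillation at most $\delta$ on the unit sphere of some $k$-dimensional subspace.*

**Theorem 4.2.** *Let $f$ be as in Section 1 and let $\alpha,R>0$. Let $L\ge\alpha$ and $M\ge\alpha$ be a bound and a Lipschitz constant for $f''$ on the ball $\|u\|\le R+1$. Put $\epsilon_0=\alpha^3/(800LM)$. Then there is a nested discretization, depending on $f$ and these constants, such that for every $h$ and every $u\in U_h$ the conditions*
$$\|u\|\le R,\qquad \|f'(u)\|\le\epsilon_0,\qquad \lambda_{U_h}(u)\ge\alpha\tag{4.2}$$
*imply $\lambda_U(u)\ge\alpha/2$. They also imply that some $\bar u$ with $\|\bar u-u\|\le4\|f'(u)\|/\alpha$ satisfies (1.2).*

*Proof.* The last assertion follows from the first and Lemma 2.1. As in the previous proof, it suffices to enlarge a given finite-dimensional space $V_0\ne\{0\}$ to one space $V$ with the required property.

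By compactness, there is a finite-dimensional space $V_1\perp V_0$ such that
$$\lambda_{V_0+V_1}(v)\le\lambda_U(v)+\alpha/8\qquad\text{for all }v\in V_0,\ \|v\|\le R.\tag{4.3}$$
Let $\delta>0$ be small, as specified below. Apply Milman's theorem successively to the functions $w\mapsto f(v+\varrho w)$ on the unit sphere of $(V_0+V_1)^\perp$, where $(v,\varrho)$ runs through a fine finite net of $\{v\in V_0+V_1:\|v\|\le R\}\times[0,R]$. We obtain a space $V_2\perp V_0+V_1$ of dimension $\dim V_1+2$ such that
$$|f(v+w)-f(v+\tilde w)|\le\delta\tag{4.4}$$
whenever $v\in V_0+V_1$, $w,\tilde w\in V_2$, $\|v\|\le R$ and $\|w\|=\|\tilde w\|\le R$.

Let $J:V_1\to V_2$ be a linear isometry, and let $V_3$ be the two-dimensional orthogonal complement of $JV_1$ in $V_2$. With $\vartheta=\alpha/(24L)$ define
$$V=V_0+(I+\vartheta J)V_1+V_3.$$

Let $u\in V$ satisfy (4.2) with $V$ in place of $U_h$. Write
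$$u=v_0+v_1+w,\qquad w=\vartheta Jv_1+v_3,\qquad v_j\in V_j.$$
Choose $\tilde w\in V_3$ with $\tilde w\perp v_3$ and $\|\tilde w\|=\|w\|$. Then $\tilde w\in V$ and $\tilde w\perp w$. By (4.4), the function
$$\psi(\phi)=f(v_0+v_1+\cos\phi\,w+\sin\phi\,\tilde w)$$
has oscillation at most $\delta$. Its second derivative has a Lipschitz constant $C_2$ that depends only on $f$ and $R$. A second difference with step $\delta^{1/3}$ gives $|\psi''(0)|\le(2+C_2)\delta^{1/3}$. We fix $\delta$ so that this bound is at most $\epsilon_0^2/\alpha$. Then
$$\alpha\|w\|^2-\epsilon_0\|w\|\le f''(u)[\tilde w,\tilde w]-f'(u)w=\psi''(0)\le\epsilon_0^2/\alpha,$$
and hence $\|w\|\le2\epsilon_0/\alpha$. Since $\|v_1\|\le\|w\|/\vartheta$, we obtain
$$M\|u-v_0\|\le\frac{4M\epsilon_0}{\alpha\vartheta}\le\frac\alpha8.\tag{4.5}$$

Now let $a=a_0+a_1$ be a unit vector with $a_j\in V_j$. The vector $a+\vartheta Ja_1$ lies in $V$ and has norm at least one. Hence $f''(u)[a,a]\ge\alpha-3L\vartheta=7\alpha/8$. Using (4.3) once and (4.5) twice, we conclude
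$$\lambda_U(u)\ge\lambda_U(v_0)-\frac\alpha8\ge\lambda_{V_0+V_1}(v_0)-\frac\alpha4\ge\lambda_{V_0+V_1}(u)-\frac{3\alpha}8\ge\frac\alpha2.\qquad\square$$

This is an existence result and does not give a practical choice of spaces. Example 2.3 shows that the spaces have to depend on $f$.

The two infinite-dimensional quantities in the test of [10] thus play different roles. The coercivity constant can be replaced by its discrete counterpart on suitably chosen spaces, at the price of a smaller threshold for the residual. For the functional of Theorem 3.4, no choice of spaces allows such a replacement of the residual.

## 5. Application to an abstract optimal control problem

The control problems in [10, Section 4] have the form
$$\min\ g(y)+j(u)\qquad\text{subject to}\qquad Ay+d(y)=Bu.\tag{5.1}$$
Here $A$ is linear and coercive, $B$ is linear, and $d$ is monotone with $d(0)=0$. The maps $d,g,j$ have locally Lipschitz second derivatives. We impose no control constraints. Our example can be realized in this class with a convex quadratic cost.

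**Corollary 5.1.** *There is a problem (5.1) with a Hilbert state space, a convex quadratic $g$, and $j(u)=\|u\|^2$ whose reduced cost functional has exactly one stationary point. This point satisfies (1.2), and the conclusion of Theorem 3.4(b) holds for every discretization of the control space.*

*Proof.* We first make $S$ globally Lipschitz. Let $\mathcal D$ denote differentiation along the vector field $u\mapsto(\xi,\Lambda z,x)$. By (3.6) there is $s_0>\sup_{\|u\|\le R}f(u)$ such that $\mathcal Df>0$ on $\{f\ge s_0\}$. On this set also $\mathcal D\|u\|^2>0$.

Choose a smooth, concave, non-decreasing function $\psi$ that equals $s$ for $s\le s_0$ and is constant for large $s$. Put $\omega(s)=\psi(s)/s$, with $\omega(0)=1$, and
$$\hat S(u)=z_d+\sqrt{\omega(f(u))}\,\big(S(u)-z_d\big),\qquad \hat f(u)=\|\hat S(u)-z_d\|^2+\|u\|^2.$$
On $\{f<s_0\}$ we have $\hat S=S$ and $\hat f=f$. On $\{f\ge s_0\}$ we use $\omega'\le0$ and obtain
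$$\begin{aligned}\mathcal D\hat f&=\big[\omega(f)+\omega'(f)(f-\|u\|^2)\big]\mathcal Df+(1-\omega(f))\,\mathcal D\|u\|^2\\&\ge\psi'(f)\,\mathcal Df+(1-\omega(f))\,\mathcal D\|u\|^2>0,\end{aligned}$$
because $\psi'=1$ wherever $\omega=1$. Hence $\bar u$ is the only stationary point of $\hat f$, and the spurious solutions are unchanged.

Where $f$ is large, we have
$$\omega(f)=\text{const}/f,\qquad \|S'\|=O(\sqrt f),\qquad \|S-z_d\|\le\sqrt f,\qquad \|f'\|=O(f).$$
Thus $\hat S'$ is bounded, and $\hat S$ has a global Lipschitz constant $L_0$.

On the state space $U\times Z$, identified with its dual, define for $y=(y_1,y_2)$
$$Ay=\tfrac12y,\qquad d(y)=\tfrac12y-\big(0,\hat S(y_1)/L_0\big),\qquad Bu=(u,0),\qquad g(y)=\|L_0y_2-z_d\|^2.$$
The map $d$ is smooth, its derivatives are bounded on bounded sets, and $d(0)=0$. It is monotone, since
$$(d(y)-d(\tilde y),y-\tilde y)\ge\tfrac12\|y-\tilde y\|^2-\|y_1-\tilde y_1\|\,\|y_2-\tilde y_2\|\ge0.$$
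The state associated with $u$ is $(u,\hat S(u)/L_0)$, so the reduced functional is $\hat f$. □

The structural assumptions on (5.1) therefore do not guarantee that any discretization of the control has a critical mesh size. Such a guarantee needs an additional hypothesis, for example the compactness in Proposition 2.2.
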